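\documentclass[10pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{conj}{Conjecture}
\newtheorem*{infone}{Theorem 1 (Informal)}
\newtheorem*{inftwo}{Theorem 2 (Informal)}
\newtheorem*{cited}{Theorem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\ct}{\mathsf{ct}}
\newcommand{\key}{\mathsf{key}}
\newcommand{\hint}{\mathsf{hint}}

\title{Superpolylogarithmic label dependence in online local learning\\ from worst-case lattice problems}
\author{Claude}
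\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online local learning, a learner labels a pair of items in each of $T$ rounds and competes with the best fixed assignment of $L$ labels to all $n$ items. Regret $O(\sqrt{nT\log L})$ is possible with unlimited computation. \citet{ACLR} showed that the best polynomial-time regret is essentially $\sqrt{nLT}$ under the planted clique conjecture, and asked whether hardness can be based on a worst-case assumption.

We assume that approximating short vectors in $\lambda$-dimensional module lattices takes quantum time $2^{\lambda^{1/2+\delta}}$ in the worst case, for some $\delta>0$. We prove that no polynomial-time learner then has regret $\sqrt{nT}\cdot\exp\exp(c\sqrt{\log\log L})$, for a constant $c>0$. This excludes every polylogarithmic dependence on $L$, though it does not reach a polynomial one. For suitable $L=\exp(n^{o(1)})$ the lower bound is tight: the best efficient regret is $n^{1+o(1)}\sqrt T$, which is attained by learning each pair separately, while unlimited computation gives $n^{1/2+o(1)}\sqrt T$.

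The main tool is an encryption scheme in which each message bit can be decrypted from two keys so short that an attacker has time to enumerate both.
\end{abstract}

\section{Introduction}

The multiplicative weights method \citep{LW} competes with any finite class of experts, with regret that grows only with the logarithm of the class size. When the experts are the exponentially many solutions of a combinatorial problem, one wants to know how much of this guarantee survives in polynomial time. Hardness of finding the best expert does not settle the matter, since the learner's predictions need not agree with any one expert. Max cut is NP-hard, for instance, yet online max cut can be learned efficiently with nearly optimal regret \citep{HKS}.

Online local learning \citep{C14a} isolates this question for predictions about pairs. There are $n$ items and $L$ labels. In round $t$ the learner is shown two items $(i_t,j_t)$ and answers with two labels $(a_t,b_t)$. It then sees a table $\cP^t:[L]^2\to[-1,1]$ and collects $\cP^t(a_t,b_t)$. Its regret is the largest value, over all sequences of $T$ pairs and tables, of
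\[
\max_{l\in[L]^n}\sum_{t=1}^T\cP^t\big(l(i_t),l(j_t)\big)-\E\sum_{t=1}^T\cP^t(a_t,b_t).
\]
A learner is \emph{efficient} if it runs in time $\poly(n,L,T)$.

Multiplicative weights gives regret $O(\sqrt{nT\log L})$ inefficiently. \citet{C14a,C14b} gave an efficient learner with regret $O(\sqrt{nL^3T})$ and asked whether the dependence on $L$ could be made logarithmic. \citet{ACLR} improved the bound to $O(\sqrt{nLT})$ and showed that the exponent of $L$ is optimal if planted clique, or planted dense subgraph, is hard. Both hypotheses assert average-case hardness for one particular distribution, and the hard learning instance is read directly off that distribution. They left open whether a worst-case assumption would do.

We prove a lower bound from the worst-case hardness of the shortest independent vectors problem on module lattices (Mod-SIVP), a standard foundation for post-quantum cryptography.

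\begin{infone}
There is a function $d(L)=\exp\exp\big(\Theta(\sqrt{\log\log L})\big)$ with the following property. An efficient learner with regret $\sqrt{n\,d(L)\,T}/12$ yields a quantum algorithm that approximates Mod-SIVP in dimension $\lambda$ to within $2^{\lambda^{o(1)}}$, in the worst case, in time $2^{\lambda^{0.51}}$.
\end{infone}

The best algorithms we know for this lattice problem take time $2^{\lambda^{1-o(1)}}$. If it is indeed hard, three conclusions follow.

First, $d(L)$ outgrows $(\log L)^C$, and even $\exp((\log\log L)^C)$, for every $C$. So Christiano's question has a negative answer under a worst-case assumption, even if any polylogarithmic factor is allowed.

Second, the bound is tight when $n=2d(L)$. Here $\log L=n^{o(1)}$, so $n^{1+o(1)}$ rounds suffice for vanishing average regret. An efficient learner needs $\Omega(n^2)$ rounds, enough to see a constant fraction of all pairs. This is the quadratic gap that \citet{ACLR} obtain from planted clique, at a larger value of $L$.

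Third, in that regime the theorem also identifies the running time needed to beat the bound. It is roughly $L^{\log L}$ if Mod-SIVP is nearly exponentially hard.

The theorem does not recover the full lower bound $\sqrt{nL^{1-\delta}T}$ known from planted clique, and it is not an NP-hardness result. It rests on the following construction.

\begin{inftwo}
There is an encryption scheme for messages of $d(L)$ bits in which each position has a key in $[L]$, each ciphertext has a hint in $[L]$, and any message bit can be decrypted from one key and one hint. Without keys and hints, ciphertexts look random to $\poly(L)$-time algorithms, unless Mod-SIVP has the algorithm above.
\end{inftwo}

\subsection{Techniques}

We make one item for each position and one for each ciphertext, labeled by the keys and the hints. The payoff of a pair of labels says whether they decrypt the corresponding bit correctly. The difficulty is that the learner sees the whole payoff table and has time to try all values of any constant number of labels. Storing an ordinary secret key in a label is therefore useless. Decryption must read far fewer secret bits than the logarithm of the attack time, and the message bits must far outnumber the bits in all the labels.

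Our starting point is a partial fraction identity. If $\alpha$ is a polynomial of degree less than $N$, then
\begin{equation}\label{eq:idea}
\alpha(z)\cdot\frac{s}{z-\theta}=\frac{\alpha(\theta)\,s}{z-\theta}+(\text{a polynomial in $z$ of degree less than $N$}).
\end{equation}
Let $\alpha$ and $z$ be defined over a prime field, let $\theta$ and $s$ lie in a large extension, and take traces. The left side needs only one prime field element derived from the secret $s$. The right side contains the full product $\alpha(\theta)s$, as in a Module-LWE sample. When we add up such identities over many poles $\theta$, the left sides still need one field element per position $z$. The unwanted polynomials all lie in one small space, which a short random mask can hide.

Two more steps are needed. Clearing denominators amplifies the noise enough to cancel the gain in one variable, so we use $m$ variables at once. The gain then becomes $N^m$, while the noise grows only to its $m$-th power. The mask is now a multivariate polynomial, too long to be a label. We replace it by lookup tables from which any one of its values can be read with few probes. The tables are shorter than the message, so we encrypt them with the same scheme and recurse.

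Identity \eqref{eq:idea} is the basis of cross-subspace alignment in private information retrieval and coded computation \citep{JSJ,JJ}. Clearing denominators to keep lattice noise small is also a known device \citep{ABVVW}. The tables adapt the data structure of \citet{KU}, which \citet{LMW} combined with Ring-LWE for private information retrieval. The idea of answering many long inner products with few probes to a smaller table appears, with different methods, in \citet{AV}.

Lattice problems have given hardness for other learning tasks, from intersections of halfspaces \citep{KS} to juntas \citep{Vardi}. The closest such work is \citet{BBTV}, on sparse noisy linear equations and tensor completion. There the number of variables in each constraint must grow in order to exclude all polynomial-time algorithms, whereas here it is two. \citet{ABIKN} obtain security with enumerable messages from planted graph assumptions. Theorem~\ref{t:enc} can also be read as a pseudorandom generator, with a structured seed, whose outputs each depend on two symbols of the seed. Generators of this shape were proposed by \citet{LT}. They are insecure once the output length exceeds roughly the number of symbols times the alphabet size \citep{LV,BBKK}, which is well beyond our range.

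\subsection{The Mod-SIVP and Module-LWE problems}

Let $\nu$ be a power of three, $\zeta$ a primitive $\nu$-th root of unity, and $R=\Z[\zeta]$. This ring has degree $f=2\nu/3$ and power basis $1,\zeta,\dots,\zeta^{f-1}$. Write $\|x\|$ for the largest absolute value of a complex embedding of $x$. Then $\|xy\|\le\|x\|\|y\|$ and $|\Tr(x)|\le f\|x\|$.

\subsubsection{Mod-SIVP}

A full-rank $R$-submodule of $R^\nu$ is, through the complex embeddings, a lattice of dimension $\lambda=f\nu$. Mod-SIVP$_\gamma$ asks for $\lambda$ linearly independent lattice vectors whose maximum length is within a factor $\gamma$ of the smallest possible. We omit factors polynomial in the input length from running times.

\begin{conj}\label{con}
There is $\delta>0$ such that no quantum algorithm running in time $2^{\lambda^{1/2+\delta}}$ solves Mod-SIVP$_\gamma$ with $\gamma=2^{\lambda^\delta}$ on all of these lattices, for all large $\nu$.
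\end{conj}

Block reduction \citep{Schnorr} reaches this factor in time $2^{\tilde O(\lambda^{1-\delta})}$. We know of no algorithm that uses the module structure to lower the exponent $1-\delta$ at such large rank.

\subsubsection{Module-LWE}

Let $q\equiv2\pmod 9$ be prime. It is a primitive root modulo $\nu$, so $\K=R/qR$ is a field with $q^f$ elements. The trace $R\to\Z$ reduces to the field trace $\K\to\F_q$, which is onto.

A \emph{Module-LWE sample} for a secret $s\in\K^\nu$ is a pair $(a,\langle a,s\rangle+e)$, where $a\in\K^\nu$ is uniform and $e$ is drawn from a distribution $\chi$ on $R$. The decision problem is to distinguish independent samples for one uniform secret from independent uniform pairs. The \emph{advantage} of a test is the difference between its acceptance probabilities in the two cases.

\section{Lattice-based lower bounds on regret}

We first state the encryption theorem and derive the lower bound from it. With real ciphertexts some labeling decrypts every bit, so a learner with low regret must guess most bits correctly. With random strings in place of the ciphertexts, no learner can.

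\subsection{Parameters and the encryption scheme}

Fix a rational $0<\epsilon\le1/10$. Throughout, $\nu$ is sufficiently large in terms of $\epsilon$, and logarithms are binary. Set
\begin{gather*}
m=\big\lceil\sqrt{\log_3\nu}\,\big\rceil,\qquad N=3^m,\qquad D=\lceil N^{1+2\epsilon}\rceil,\qquad M_0=\lfloor N^{\epsilon^2/100}\rfloor,\\
d=D^{M_0},\qquad \log L=\lceil\nu^{1+3\epsilon}\rceil.
\end{gather*}
Let $q\equiv 2\pmod 9$ be a prime between $2^{N^2}$ and $2^{N^2+1}$. Let $\chi$ choose the $f$ coefficients in the power basis independently and uniformly among the integers in $[-2^N,2^N]$. We will use
\begin{equation}\label{eq:sizes}
\nu\le N^m\le \nu N^2,\qquad N=\nu^{o(1)},\qquad \log d=N^{\epsilon^2/100+o(1)}.
\end{equation}
In particular $\lambda\le d\le L$ and $q^f\le L$. Also $\log\log d=\Theta(m)=\Theta(\sqrt{\log\log L})$, with constants depending on $\epsilon$.

\setcounter{thm}{1}
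\begin{thm}\label{t:enc}
There is an encryption scheme, with all algorithms running in time $\poly(d)$, that has the following properties.
\begin{enumerate}
\item Key generation outputs a master key and a value $\key_z\in[L]$ for each of $d$ positions $z$. Encryption of $\mu\in\{0,1\}^d$ under the master key outputs a ciphertext $\ct$ and a value $\hint\in[L]$.
\item Decryption is deterministic, outputs a bit on every input, and always satisfies $\Dec(\ct,z,\key_z,\hint)=\mu(z)$.
\item Suppose a test is given $d$ uniform messages and distinguishes their ciphertexts under one master key from uniform elements of the ciphertext space, with advantage at least $1/12$ in time $\tau$. Then decision Module-LWE with $d$ samples can be solved with advantage at least $d^{-3}$ in time $\tau+\poly(d)$.
\end{enumerate}
\end{thm}

Section~\ref{s:enc} proves this theorem. The link to the worst case uses known reductions. Appendix~\ref{a} proves it for our parameters.

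\begin{lem}\label{l:worst}
If decision Module-LWE with $d$ samples can be solved with advantage at least $d^{-3}$ in time $\tau$, then Mod-SIVP$_\gamma$ with $\gamma=2^{O(N^2)}=2^{\lambda^{o(1)}}$ can be solved in quantum time $\tau\cdot\poly(L)$.
\end{lem}

\subsection{Mod-SIVP-based hardness}

\setcounter{thm}{0}
\begin{thm}\label{t:main}
Let $h,r\ge1$ be integers computable from $\nu$ in time $\poly(L)$, and let $n=2hd$ and $T=hr^2d^2$. Suppose a learner for $n$ items, $L$ labels and $T$ rounds runs in time $\tau$ and has regret at most $\sqrt{ndT}/12$. Then Mod-SIVP$_\gamma$ in dimension $\lambda$, with $\gamma=2^{\lambda^{o(1)}}$, can be solved in quantum time $\tau\cdot\poly(L,T)$.
\end{thm}

\begin{proof}
The instance consists of $h$ independent copies of the following. Generate keys and encrypt $d$ uniform messages $\mu_1,\dots,\mu_d$, obtaining pairs $(\ct_j,\hint_j)$. Create one item for each position $z$ and one for each message index $j$. Present each pair $(z,j)$ in $r^2$ rounds, in a fixed order. Let $\beta=1/(4r)$. In a round $t$ that presents $(z,j)$, draw an independent sign $\sigma_t\in\{\pm1\}$ with mean $\beta(-1)^{\mu_j(z)}$, and use the table
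\[
\cP^t(a,b)=\sigma_t\,(-1)^{\Dec(\ct_j,z,a,b)}.
\]
Call $\Dec(\ct_j,z,a_t,b_t)$ the learner's \emph{guess}. Let $X_t=1$ if the guess equals $\mu_j(z)$, and $X_t=-1$ otherwise.

The labeling $z\mapsto\key_z$, $j\mapsto\hint_j$ has expected payoff $\beta T$. Given the messages and ciphertexts, $\sigma_t$ is independent of the move in round $t$. So the learner has expected payoff $\beta\sum_t\E X_t$. Its regret is at most
\[
\frac{\sqrt{ndT}}{12}=\frac{\sqrt2\,hrd^2}{12}\le\frac{hrd^2}{8}=\frac{\beta T}{2},
\]
and therefore $\frac1T\sum_t\E X_t\ge1/2$.

Now consider the following test, given $d$ messages and $d$ challenge strings. It picks one of the $h$ copies at random and builds that copy from these messages, using the challenge strings as ciphertexts. This needs no keys or hints. It generates the other copies itself and runs the learner. It accepts with probability $(1+X)/2$, where $X$ is the average of $X_t$ over the chosen copy. The test takes time $\tau+\poly(L,T)$. For real ciphertexts we have just shown that $\E X\ge1/2$.

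Suppose instead that the challenge strings are uniform, and fix a round of the chosen copy that presents $(z,j)$. The uniform bit $\mu_j(z)$ affects the guess only through fewer than $r^2$ earlier signs. The relative entropy between signs of means $\beta$ and $-\beta$ is $\beta\ln\frac{1+\beta}{1-\beta}\le3\beta^2$. The value $\E X_t$ is at most the total variation distance between the two possible laws of these earlier signs. Pinsker's inequality gives
\[
\E X_t\le\sqrt{3r^2\beta^2/2}=\sqrt{3/32}<1/3.
\]
The test thus has advantage at least $(1/2-1/3)/2=1/12$. Theorem~\ref{t:enc} and Lemma~\ref{l:worst} complete the proof.
\end{proof}

Since $\log L=O(\lambda^{1/2+3\epsilon/2})$, we obtain the following. The short deduction is in Appendix~\ref{a}.

\begin{cor}\label{c}
Assume Conjecture~\ref{con}.
\begin{enumerate}
\item There is $c>0$ such that no efficient learner has regret at most
\[
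\sqrt{nT}\cdot\exp\exp\big(c\sqrt{\log\log L}\big)+\poly(n,L),
\]
even if this is required only for $L\le n$.
\item There is a sequence of pairs $(n,L)$ with $\log L=\exp(O((\log\log n)^2))$ along which every efficient learner has regret more than $n\sqrt T/17$ infinitely often. This holds for $T=L^{2C}n^2/4$, for each fixed integer $C\ge0$.
\end{enumerate}
\end{cor}

A simple algorithm shows that part 2 is tight. Split the items into blocks of size $b$, and for each pair of blocks run multiplicative weights on their $L^{2b}$ labelings. By Cauchy--Schwarz over the $O(n^2/b^2)$ pairs, the regret is $O(n\sqrt{T\log L/b})$. With $b=1$ this is efficient and equals $n^{1+o(1)}\sqrt T$. With $b$ a large multiple of $\log L$, it falls below $n\sqrt T/17$ in time $L^{O(\log L)}$. Conversely, if Mod-SIVP with factor $2^{\lambda^{o(1)}}$ needs quantum time $2^{\lambda^{1-o(1)}}$, then by Theorem~\ref{t:main} time $L^{(\log L)^{1-6\epsilon}}$ is not enough.

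\section{Construction of the encryption scheme}\label{s:enc}

We build a single level of the scheme in Sections~\ref{s:align}--\ref{s:mask} and compose levels in Section~\ref{s:rec}. For one level, fix an integer $M$ with $m\le M\le M_0$. Let $Z=\{0,\dots,D-1\}$. The positions are the points $z\in Z^M$.

\subsection{Aligning Module-LWE samples}\label{s:align}

For $S\subseteq[M]$, let $\cF_S$ be the space of functions $Z^M\to\F_q$ spanned by
\begin{equation}\label{eq:basis}
\prod_{i\in S}\mathbf 1[z_i=x_i]\ \prod_{i\notin S}z_i^{e_i}\qquad(x_i\in Z,\ 0\le e_i<N).
\end{equation}
Its members are arbitrary in the variables of $S$ and have degree less than $N$ in each other variable. The spaces grow with $S$, and $\cF_{[M]}$ contains all functions. Write $\K\cF_S$ for the $\K$-span of \eqref{eq:basis}. The trace, applied pointwise, maps $\K\cF_S$ onto $\cF_S$.

Let $\cA$ be the space of polynomials in $\F_q[X_1,\dots,X_m]$ of degree less than $N$ in each variable. For $a\in[m]$ and integers $|x|<D$, define elements of $R$ by
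\[
\theta_a=D+\zeta^{N^{a-1}},\qquad
\Delta_a=\prod_{|x'|<D}(x'-\theta_a),\qquad
H_a(x)=\prod_{|x'|<D,\ x'\ne x}(x'-\theta_a).
\]
Thus $(x-\theta_a)H_a(x)=\Delta_a$. No power of $\zeta$ is a negative integer, so each factor $x'-\theta_a$ is nonzero in $R$. Its coefficients have absolute value at most $2D<q$, so it is nonzero in $\K$ as well. Write $\theta=(\theta_1,\dots,\theta_m)$.

A \emph{term} is a triple $u=(S,c,\varphi)$. Here $S\subseteq[M]$ has at least $m$ elements, and $I=\{i_1<\dots<i_m\}$ denotes its $m$ smallest elements. The vector $c$ lies in $Z^m$, and $\varphi$ is a product of the form \eqref{eq:basis} with the factors for $i\in I$ omitted. There are at most $2^MD^M\le d^2$ terms. For each term put
\[
g_u(z)=\varphi(z)\prod_{a=1}^mH_a(z_{i_a}-c_a)\in R,\qquad
W_u=\{z\mapsto\Tr(\rho\, g_u(z)):\rho\in\K\}.
\]
Each $W_u$ is an $\F_q$-linear space of functions.

\begin{lem}\label{l:align}
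Let $S\subseteq[M]$ have at least $m$ elements, and let $u=(S,c,\varphi)$ be a term.
\begin{enumerate}
\item The $\F_q$-linear map $\alpha\mapsto\alpha(c+\theta)$ from $\cA$ to $\K$ is onto.
\item The sum of the spaces $W_{u'}$, over all terms $u'$ with set $S$, is $\cF_S$.
\item For all $\alpha\in\cA$ and $s\in\K$, the function
\[
z\mapsto\alpha(z_I)\,\Tr\big(s\,g_u(z)\big)-\Tr\big(\alpha(c+\theta)\,s\,g_u(z)\big)
\]
lies in $\sum_{i\in I}\cF_{S\setminus\{i\}}$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The polynomial $\prod_a(X_a-c_a-D)^{e_a}$ is sent to $\zeta^{\sum_ae_aN^{a-1}}$. As the $e_a$ range over $\{0,\dots,N-1\}$ we get every power of $\zeta$, because $N^m\ge\nu$.

(2) The matrix $(H_a(x-x'))_{x,x'\in Z}$ is $\Delta_a$ times the Cauchy matrix with entries $1/(x-x'-\theta_a)$. It is therefore invertible over $\K$. Taking the tensor product over $a$, the functions $\prod_aH_a(z_{i_a}-c_a)$ with $c\in Z^m$ span all $\K$-valued functions of $z_I$. So the $g_{u'}$ span $\K\cF_S$ over $\K$. Now take traces.

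(3) Substituting for the variables one at a time gives
\[
\alpha(X)-\alpha(c+\theta)=\sum_{a=1}^m(X_a-c_a-\theta_a)\,\alpha_a(X),
\]
where each $\alpha_a\in\K[X_1,\dots,X_m]$ has degree less than $N$ in each variable. Hence
\[
\big(\alpha(z_I)-\alpha(c+\theta)\big)g_u(z)=\sum_{a=1}^m\Delta_a\,\alpha_a(z_I)\,\varphi(z)\prod_{a'\ne a}H_{a'}(z_{i_{a'}}-c_{a'}).
\]
The $a$-th summand has degree less than $N$ in $z_{i_a}$, and it involves the variables outside $S$ only through $\varphi$. So it lies in $\K\cF_{S\setminus\{i_a\}}$. Multiply by $s$ and take traces. The factor $\alpha(z_I)$ lies in $\F_q$, so it can be moved outside the trace.
\end{proof}

\subsection{Building a pseudorandom pad}

Split $[M]$ into $4m$ groups of size at most $\lceil M/(4m)\rceil$, some of them possibly empty. Let $\cS$ be the family of unions of $m$ groups. Every set of at most $m$ coordinates lies in a member of $\cS$. Moreover,
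\begin{equation}\label{eq:family}
|\cS|\le16^m,\qquad |S|\le\max(m,M/2)\le(M+m)/2\quad\text{for }S\in\cS.
\end{equation}

The \emph{master key} consists of an independent uniform $s_u\in\K^\nu$ for every term $u$. The \emph{local key} of a position $z$ consists of the vectors
\[
\xi_I(z)=\sum_{u:\ I(u)=I}\Tr\big(s_u\,g_u(z)\big)\in\F_q^\nu,
\]
one for each $m$-element set $I\subseteq[M]$. Here $I(u)$ is the set $I$ of the term $u$, and the trace is taken coordinatewise.

To draw a \emph{pad}, choose a uniform $\alpha\in\cA^\nu$, a uniform \emph{mask} $b_S\in\cF_S$ for each $S\in\cS$, and $e_u\sim\chi$ for each term, all independently. The pad is the pair $(\alpha,Y)$, where
\begin{equation}\label{eq:pad}
Y(z)=\sum_I\big\langle\alpha(z_I),\xi_I(z)\big\rangle+\sum_{S\in\cS}b_S(z)+\sum_u\Tr\big(e_u\,g_u(z)\big)\in\F_q.
\end{equation}
The last sum is small. Indeed, $\|e_u\|\le f2^N$ and $\|g_u(z)\|\le D^{NM}(2D)^{2Dm}$. Using $NM\le D$ and $\log D=O(m)$, we find that over the integers
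\begin{equation}\label{eq:noise}
\Big|\sum_u\Tr\big(e_ug_u(z)\big)\Big|\le d^2f^22^ND^{NM}(2D)^{2Dm}=2^{O(m^2D)}=o(q).
\end{equation}

\begin{lem}\label{l:hybrid}
There are distributions $\cH_0,\dots,\cH_J$ on $d$-tuples of pairs $(\alpha,Y)$, with $J\le d^2$, such that $\cH_0$ consists of $d$ pads under one random master key and $\cH_J$ is uniform. For each $i\in[J]$, one $\poly(d)$-time algorithm maps $d$ Module-LWE samples to $\cH_{i-1}$ and maps $d$ uniform pairs to $\cH_i$.
\end{lem}

\begin{proof}
List the terms as $u_1,\dots,u_J$ in order of nondecreasing $|S|$. Define
\[
V_0=\sum_{S\in\cS}\cF_S,\qquad V_i=V_{i-1}+W_{u_i}.
\]
If $u_i$ has set $S$, then $V_{i-1}$ contains $\cF_{S'}$ whenever $|S'|<|S|$. For $|S'|\le m$ this follows from the choice of $\cS$, and otherwise from Lemma~\ref{l:align}(2). Likewise $V_J=\cF_{[M]}$ is the space of all functions.

The contribution of a term $u$ to \eqref{eq:pad} is
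\[
\Gamma_u(z)=\big\langle\alpha(z_{I(u)}),\Tr(s_ug_u(z))\big\rangle+\Tr\big(e_ug_u(z)\big).
\]
In $\cH_i$ we draw one master key and output $d$ pairs
\[
\Big(\alpha,\ U_i+\sum_{i'>i}\Gamma_{u_{i'}}\Big),
\]
each with fresh $\alpha$, fresh errors, and a fresh uniform $U_i\in V_i$. The sum of the masks is uniform in $V_0$, so $\cH_0$ is as claimed. The distribution $\cH_J$ is uniform because $V_J$ contains all functions.

Let $u=u_i=(S,c,\varphi)$. By Lemma~\ref{l:align}(3), summed over the $\nu$ coordinates,
\begin{equation}\label{eq:cong}
\Gamma_u\equiv\Tr\Big(\big(\langle\alpha(c+\theta),s_u\rangle+e_u\big)\,g_u\Big)\pmod{V_{i-1}}.
\end{equation}
The algorithm draws the secrets of the terms after $u$. For each input pair $(a,b)$, it draws $\alpha\in\cA^\nu$ uniformly subject to $\alpha(c+\theta)=a$. It draws fresh errors for the later terms and a fresh uniform $U_{i-1}\in V_{i-1}$, and outputs
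\[
\Big(\alpha,\ U_{i-1}+\Tr(b\,g_u)+\sum_{i'>i}\Gamma_{u_{i'}}\Big).
\]
This is linear algebra over $\F_q$ in dimension $\poly(d)$. Since $a$ is uniform, so is $\alpha$, by Lemma~\ref{l:align}(1).

Suppose $b=\langle a,s_u\rangle+e_u$. By \eqref{eq:cong}, $\Tr(b\,g_u)$ differs from $\Gamma_u$ by an element of $V_{i-1}$. The independent uniform $U_{i-1}$ absorbs this difference, so the output has law $\cH_{i-1}$. If instead $b$ is uniform, then $U_{i-1}+\Tr(b\,g_u)$ is uniform in $V_i$ and independent of $\alpha$ and the later terms. The output then has law $\cH_i$.
\end{proof}

\subsection{Compressing the masks}\label{s:mask}

To encrypt $\mu:Z^M\to\{0,1\}$ at one level, draw a pad and output $(\alpha,C)$ with $C=Y+\lfloor q/2\rfloor\mu$. Decrypting position $z$ requires the masks at $z$, but only approximately. The next lemma stores enough information about them in a string that is cheap to query. Let
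\[
M'=\big\lceil M+4-\epsilon(M-m)/4\big\rceil.
\]

\begin{lem}\label{l:table}
From the masks one can compute, in time $\poly(d)$, a string $\mu'$ of $D^{M'}$ bits with the following property. Each bit $\mu(z)$ can be computed in time $\poly(d)$ from $(\alpha,C)$, the local key of $z$, and at most $N^4$ bits of $\mu'$. The addresses of these bits depend only on $z$.
\end{lem}

\begin{proof}
Let $y=N^{1+\epsilon}$ and let $\Pi$ be the product of the primes up to $y$. By the prime number theorem, $\Pi\ge2^y$. Write $b_S$ in terms of the functions \eqref{eq:basis} with coefficients in $\{0,\dots,q-1\}$, and regard it as an integer-valued function. Let $\tilde b_S$ be the integer-valued function obtained by replacing each coefficient $v$ by $\lfloor\Pi v/q\rfloor$. At any $z$, the functions \eqref{eq:basis} are nonnegative and sum to at most $D^{NM}$. Therefore
\begin{equation}\label{eq:round}
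\sum_{S\in\cS}\Big|\frac{b_S(z)}q-\frac{\tilde b_S(z)}\Pi\Big|\le\frac{16^mD^{NM}}{2^y}=o(1),
\end{equation}
since $NM\log D\le N^{1+\epsilon^2/100+o(1)}$.

For a prime $p\le y$, the residue $\tilde b_S(z)\bmod p$ depends only on the coordinates of $z$ in $S$ and on the residues modulo $p$ of its other coordinates. The string $\mu'$ lists the table of these values for every $S\in\cS$ and every prime $p\le y$. A position $z$ reads one entry of each table, which is at most $16^my\lceil\log y\rceil\le N^4$ bits in all.

We have $y/D\le N^{-\epsilon}\le D^{-\epsilon/2}$, and $M-|S|\ge(M-m)/2$ by \eqref{eq:family}. So each table has at most
\[
D^{|S|}y^{M-|S|}\le D^{M-\epsilon(M-m)/4}
\]
entries. The total length is at most $N^4$ times this bound, hence at most $D^{M'}$. We fill the rest of $\mu'$ with zeros.

From the entries read, the Chinese remainder theorem gives $\tilde b_S(z)\bmod\Pi$ for each $S$. So we can compute
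\[
\frac1q\Big(C(z)-\sum_I\big\langle\alpha(z_I),\xi_I(z)\big\rangle\Big)-\sum_{S\in\cS}\frac{\tilde b_S(z)}{\Pi}\pmod 1.
\]
By \eqref{eq:pad}, \eqref{eq:noise} and \eqref{eq:round}, this is always within $o(1)$ of $\mu(z)/2$ modulo $1$. Rounding recovers $\mu(z)$.
\end{proof}

\subsection{Bounding the label size}\label{s:rec}

\begin{proof}[Proof of Theorem~\ref{t:enc}]
Starting from $M_0$, put $M_{i+1}=M_i'$ as long as $M_i-m\ge40/\epsilon$. At each such step
\[
0\le M_{i+1}-m\le(1-\epsilon/4)(M_i-m)+5\le(1-\epsilon/8)(M_i-m).
\]
So the sequence stops at an index $\ell$ with
\[
M_\ell<m+40/\epsilon,\qquad \ell\le1+(8/\epsilon)\ln M_0\le\epsilon m/10.
\]

\emph{The scheme.} Draw an independent master key for each level $i=0,\dots,\ell-1$, with $M=M_i$. Given a message $\mu^{(0)}$ of $d=D^{M_0}$ bits, level $i$ encrypts $\mu^{(i)}$ and passes the string of Lemma~\ref{l:table} to the next level as $\mu^{(i+1)}$. The ciphertext consists of the $\ell$ pairs $(\alpha,C)$. The hint is the last string $\mu^{(\ell)}$.

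For a position $z$, let $E_0=\{z\}$, and let $E_{i+1}$ be the set of addresses in $\mu^{(i+1)}$ read by the positions in $E_i$. These sets depend only on $z$, and $|E_i|\le N^{4i}$. The value $\key_z$ lists the level-$i$ local keys of the positions in $E_i$, for all $i<\ell$. Decryption reads $\mu^{(\ell)}$ on $E_\ell$ from the hint. It then uses Lemma~\ref{l:table} to recover $\mu^{(i)}$ on $E_i$ for $i=\ell-1,\dots,0$. On malformed inputs it outputs $0$. This proves part 2.

\emph{Lengths.} By \eqref{eq:sizes}, the number of bits in the hint is at most
\[
D^{m+40/\epsilon}=\nu^{1+2\epsilon+o(1)}\le\log L.
\]
A local key has at most $M_0^m\nu(N^2+1)$ bits, and $\key_z$ contains at most $N^{4\ell}$ local keys. Its length is therefore at most
\[
N^{0.4\epsilon m}\cdot N^{\epsilon^2m/100}\cdot\nu(N^2+1)\le\nu^{1+\epsilon}\le\log L.
\]
This proves part 1.

\emph{Security.} Replace the levels by uniform pairs in all $d$ ciphertexts, one level at a time, in the order $\ell-1,\dots,0$. Once the levels above $i$ are uniform, the strings $\mu^{(i+1)}$ are no longer used. The masks and master key of level $i$ then enter only through its $d$ pads.

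Given $d$ candidate pads, we can thus simulate the whole experiment. We draw the messages, run the levels below $i$ ourselves to obtain the strings $\mu^{(i)}$, add $\lfloor q/2\rfloor\mu^{(i)}$ to the candidate pads, and make the higher levels uniform. Real pads give the experiment before level $i$ is replaced. Uniform pads give the experiment after it.

Lemma~\ref{l:hybrid} splits each replacement into at most $d^2$ steps, each of which can be simulated from a Module-LWE challenge. Over all of these at most $\ell d^2$ steps, the acceptance probability of the test changes by at least $1/12$. Running the test on a uniformly chosen step gives advantage at least $1/(12\ell d^2)\ge d^{-3}$. This proves part 3.
\end{proof}

\section{Conclusion and open problems}

Worst-case hardness of module lattices rules out a polylogarithmic dependence on the number of labels in efficient online local learning. For some $L=\exp(n^{o(1)})$, it also shows that no efficient learner does substantially better than treating each pair as a separate problem.

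The main open problem is to raise $d(L)$ to a power of $L$, ideally $L^{1-o(1)}$. The source of our loss is visible in Section~\ref{s:rec}. There are about $\log\log d$ levels, and each multiplies the number of probes by a power of $\log d$. Even a construction with $\log L=\poly(\log d)$ would be interesting.

A second problem is to weaken the assumption. Lemma~\ref{l:align} uses multiplication in $\K$, and we do not know an analogue for general lattices. NP-hardness appears to need different ideas, in view of the barriers to such reductions for improper learning \citep{ABX}.

\appendix

\section{Relegated proofs}\label{a}

We use the following worst-case reduction. It is the only quantum step in the paper. Here $R^\vee$ is the dual of $R$ under the trace form.

\begin{cited}[\citealp{LS}, Theorem 4.7]
Let $R$ be a cyclotomic ring of degree $f$, let $w$ be a rank, and let $q$ be prime. Let $0<\eta<1$ satisfy $\eta q\ge\sqrt w\cdot\omega(\sqrt{\log f})$. For some $\gamma=\poly(fw)/\eta$, there is a polynomial-time quantum reduction from worst-case Mod-SIVP$_\gamma$ in rank $w$ to the following search problem. Recover $s\in(R^\vee/qR^\vee)^w$ from polynomially many samples $(a,\langle a,s\rangle/q+e\bmod R^\vee)$, where $a\in(R/qR)^w$ is uniform and $e$ is a centered Gaussian of width at most $\eta$ in each coordinate of the canonical embedding.
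\end{cited}

\begin{proof}[Proof of Lemma~\ref{l:worst}]
Take $w=\nu$ and $\eta=\lambda/q$, so that $\gamma=2^{O(N^2)}$. We solve the search problem for every secret, using $Q=3\lambda\lceil\log q\rceil$ samples, with failure probability $2^{-\Omega(\lambda)}$. The argument follows the search-to-decision reduction of \citet{Regev}.

\emph{Normalizing the samples.} The minimal polynomial of $\zeta$ is $\Phi=X^{2\nu/3}+X^{\nu/3}+1$. We have $R^\vee=\Phi'(\zeta)^{-1}R$ and $\|\Phi'(\zeta)\|\le\nu$. Multiply the second entry of each sample by $q\Phi'(\zeta)$ and round it in the power basis. This gives pairs $(a_i,b_i)$ with $b_i=\langle a_i,s'\rangle+e_i\in\K$, where $s'=\Phi'(\zeta)s\in\K^\nu$.

The Gram matrix of the power basis has eigenvalues $\nu/3$ and $\nu$. So the coefficients of any $x$ are at most $\sqrt2\|x\|$ in absolute value. Except with probability $2^{-\Omega(\lambda)}$, all the Gaussian errors have norm at most $\lambda\eta$. In that case all coefficients of all the $e_i$ have absolute value at most $\lambda^3$.

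\emph{Generating fresh samples.} Choose a uniform subset $G\subseteq[Q]$ and $e\sim\chi$, and output
\[
\Big(\sum_{i\in G}a_i,\ \sum_{i\in G}b_i+e\Big).
\]
By the leftover hash lemma, the distance of the first entry from uniform has expectation at most $\sqrt{q^\lambda/2^Q}\le q^{-\lambda}$ over the $a_i$. So it is at most $q^{-\lambda/2}$, except with probability $q^{-\lambda/2}$. For each $G$, the error $e+\sum_{i\in G}e_i$ is within distance $fQ\lambda^3/2^N$ of $\chi$. Thus, with the input fixed, we can generate independent pairs that are each within distance $2^{-N/2}$ of a Module-LWE sample for $s'$.

\emph{Finding the secret.} Fix a coordinate $j$ and a guess $x\in\K$. Given a sample $(a,b)$, draw a fresh uniform $\rho\in\K$, add $\rho$ to the $j$-th coordinate of $a$, and add $\rho x$ to $b$. If $x=s'_j$, the result is again a sample for $s'$. Otherwise it is a uniform pair, because $x-s'_j$ is invertible in the field $\K$.

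For each batch of $d$ transformed pairs, draw a uniform $s''\in\K^\nu$ and replace each pair $(a,b)$ by $(a,b+\langle a,s''\rangle)$. This makes the secret uniform. Run the decision algorithm on the batch. Let $p_0$ be its acceptance probability on uniform input. Up to an error $d\,2^{-N/2}\le d^{-3}/10$, it accepts with probability $p_0$ when the guess is wrong, and with a probability at least $d^{-3}$ away from $p_0$ when the guess is right.

Estimate $p_0$, and the acceptance probability for every pair $(j,x)$, to within $d^{-3}/10$. By Hoeffding's inequality, $\poly(d)$ runs per estimate make each fail with probability at most $q^{-\lambda}$. For each $j$, output the $x$ whose estimate is farthest from that of $p_0$. This recovers $s'$, and hence $s$. There are $\nu q^f+1\le\poly(L)$ estimates, so the total time is $\tau\cdot\poly(L)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c}]
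Let $\delta$ be as in Conjecture~\ref{con}, and fix a rational $0<\epsilon\le\min(\delta/2,1/10)$. Suppose $h,r\le\poly(L)$, and that an efficient learner has regret at most $\sqrt{ndT}/12$ for all large $\nu$. Then Theorem~\ref{t:main} solves Mod-SIVP with factor $2^{\lambda^{o(1)}}$ in quantum time
\[
\poly(L)=2^{O(\lambda^{1/2+3\epsilon/2})}\le2^{\lambda^{1/2+\delta}},
\]
contradicting the conjecture.

For part 1, choose $c>0$ so small that $\exp\exp(c\sqrt{\log\log L})=o(\sqrt d)$. Take $h=L$, so that $L\le n\le2L^2$. Take $r$ to be a large enough power of $L$. Since $\sqrt{ndT}\ge r$, both summands of the supposed regret bound are then $o(\sqrt{ndT})$, a contradiction.

For part 2, take $h=1$ and $r=L^C$. Then $n=2d$ and $T=L^{2C}n^2/4$, and
\[
\sqrt{ndT}/12=n\sqrt T/(12\sqrt2)\ge n\sqrt T/17.
\]
Finally, $\log\log L=O(m^2)=O((\log\log n)^2)$.
\end{proof}

\end{document}
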